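# Universal Forecasting under Arbitrary Feedback: Minimax Regret against Superpolynomially Many Rivals

Claude

*Autonomous unpublished manuscript*

A forecaster competes for \(n\) steps with \(N\) rivals but does not see the state of nature on which the losses depend. He receives only a signal, whose distribution is an arbitrary known function of the state and of his action. For every finite game of this kind we find the minimax mean regret against an adaptive Nature, the maximum over rivals being taken outside the expectation. It is given by a one-step formula, to within an additive constant and a factor that tends to 1 when \(n\) grows and \(N\) is superpolynomial in \(n\) and in the number of actions. A second formula does the same, to within \(O(\sqrt n)\), for the regret that can be guaranteed in a fixed game with superpolynomially small probability of failure. We also obtain a necessary and sufficient condition for bounds that do not depend on \(n\), and sharp constants in several classical problems. For example, the minimax regret of the \(K\)-armed bandit with expert advice is asymptotic to \(\sqrt{(K-1)n\ln N/2}\) when \(K\) is fixed, \(N\to\infty\), and \(\ln N=o(n)\).

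## 1. Notation and Conventions

Logarithms are natural, \(t^+=\max(t,0)\), and \(f\sim f'\) means \(f/f'\to1\). Mutual information is denoted by \(\mathrm I(\cdot\,;\cdot)\), and \(\mathrm{kl}(u,v)\) is the Kullback–Leibler distance between the Bernoulli distributions with means \(u\) and \(v\). Marginal and conditional probabilities of a joint distribution \(Q\) are written \(Q(g)\), \(Q(g\mid y)\), and so on.

A *game* consists of finite sets \(\Theta\) (states), \(A\) (actions), and \(Y\) (signals), distributions \(W(\cdot\mid\theta,a)\) on \(Y\), and a function \(r:\Theta\times A\times A\to[-1,1]\). The number \(r(\theta,g,a)\) is the regret for taking action \(a\) in state \(\theta\) when the advice was \(g\). Other bounded functions \(r\) are handled by rescaling. We put \(K=|A|\) and \(\alpha=\ln N\), and assume \(K,n,N\ge2\).

Step \(t=1,\dots,n\) of a play goes as follows.

1. Nature either ends the play, or announces the advice \(g_t^1,\dots,g_t^N\in A\) of the rivals and secretly chooses \(\theta_t\).
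2. The forecaster chooses \(a_t\).
3. A signal \(y_t\) is drawn from \(W(\cdot\mid\theta_t,a_t)\). Both players learn \(a_t\) and \(y_t\).

The *view* is the record of all advice, actions, and signals. A *forecasting system* specifies the distribution of \(a_t\) given the view so far, including the current advice. It may depend on \(n\) and \(N\). Nature may randomize and may use the whole past. The regret to rival \(j\) is
\[
R^j=\sum_t r(\theta_t,g_t^j,a_t).
\]

A game is *ordinary* if \(r=\lambda(\theta,a)-\lambda(\theta,g)\) for a loss function \(\lambda\). In such a game the right to end the play gives Nature nothing, since she can fill the remaining steps with a fixed state and advice that is optimal for it.

## 2. Forecasting under Arbitrary Feedback I

Vovk (1992) charges a forecaster for the distance between his forecast and the true probability of the next bit, although only the bit is observed. Up to smaller terms, his universal algorithms satisfy inequalities of the form
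\[
\text{error}\le c\cdot(\text{error of the rival})+s\cdot(\text{complexity of the rival})+b\cdot(\text{deficiency of randomness}),\tag{1}
\]
and he investigates how far the coefficients can be lowered. For the mean Kullback–Leibler error his bounds match. For the Hellinger error and for deterministic forecasting they differ by constant factors.

When the observed outcome determines all the losses, sharp answers were found later (Cesa-Bianchi et al., 1997; Vovk, 1998), and Weissman and Merhav (2003) related the problem to rate-distortion theory. We are concerned with the case where the losses stay hidden. With probabilities confined to a finite grid, Vovk's setting is the game in which \(W(1\mid\theta,a)=\theta\) and \(r\) is proportional to \(\rho(\theta,a)-c\rho'(\theta,g)\), where \(\rho,\rho'\) are finite-valued distances. The complexity of a rival corresponds to \(\alpha\). Letting \(W\) depend on \(a\) brings in bandit problems and all other finite games of partial monitoring.

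In this section the quality of forecasting is measured by
\[
V(n,N)=\inf\ \sup\ \max_j\ \mathbb E R^j,
\]
where the infimum is over forecasting systems and the supremum is over strategies of Nature.

For a distribution \(\nu\) on \(\Theta\times A\) put \(\nu_a(\theta,g,y)=\nu(\theta,g)W(y\mid\theta,a)\). Define
\[
G(s)=\sup_\nu\min_a\big\{\mathbb E_{\nu_a}r(\theta,g,a)-s\,\mathrm I_{\nu_a}(g;y)\big\},
\qquad
F(n,\alpha)=\inf_{s>0}\{nG(s)^++s\alpha\}.
\]

**Theorem 1.** *Let \(s,\eta>0\), and let \(w^1,\dots,w^N\) be positive weights with sum 1. Some forecasting system ensures*
\[
\mathbb ER^j\le nG(s)^++s\ln(1/w^j)+\eta
\]
*for all \(j\) and all strategies of Nature. In particular, \(V(n,N)\le F(n,\alpha)\).*

This theorem is essentially known. It is a form of the information-ratio bound of Russo and Van Roy (2016), as carried over to adversarial problems by Bubeck et al. (2015) and Lattimore and Szepesvári (2019). The algorithm is a version of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; see also Xu and Zeevi, 2023).

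Our main result is that against many rivals this bound is sharp in every game.

**Theorem 2.** *Put \(\varepsilon=\max\{1/n,\ \ln(Kn)/\alpha\}^{1/2}\). Then*
\[
V(n,N)\ge(1-10\varepsilon)F(n,\alpha)-4.
\]

No observability condition is imposed, and \(\varepsilon\) does not involve \(\Theta\), \(Y\), or \(W\). Thus \(V\sim F\) along any sequence of games for which \(F\to\infty\) and \(\ln N/\ln(Kn)\to\infty\).

The general lower bounds known to us are much coarser. Bartók et al. (2014) determine the exponent of \(n\) in finite games with constant rivals. Lattimore (2022) shows that an information ratio determines this exponent in a wider class of games. Foster et al. (2022) bound the regret on both sides through their decision-estimation coefficient, with a gap that includes the logarithm of the number of rivals. Theorem 2 shows that, when Nature chooses the advice, this logarithm must be paid, and with exactly the coefficient of the upper bound.

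*Note 1.* Some lower bound on \(N\) is needed. In the bandit game with \(N=2K\) the regret is \(O(\sqrt{Kn})\) (Kale, 2014), whereas for large \(n\) the value \(F\) has order \(\sqrt{Kn\ln K}\) (Section 8).

## 3. Forecasting under Arbitrary Feedback II

To speak about an individual play, Vovk uses the deficiency of randomness. Measured in natural units, it exceeds \(d\) with probability at most \(e^{-d}\). We work with such probabilities directly. For \(d>0\), let \(V(n,N,d)\) be the infimum of those \(v\) for which some forecasting system ensures
\[
\mathbb P\{R^j>v\}\le e^{-d}
\]
for each \(j\) and each strategy of Nature.

A *design* consists of a distribution \(q\) on \(A\), a distribution \(\nu\) on \(\Theta\times A\), and distributions \(Q_a\) on \(\Theta\times A\times Y\), one for each \(a\in A\), such that the numbers
\[
\Delta_a=\mathbb E_{Q_a}r(\theta,g,a),\qquad
I_a=\mathbb E_{Q_a}\ln\frac{Q_a(g\mid y)}{q(g)},\qquad
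D_a=\mathbb E_{Q_a}\ln\frac{Q_a(\theta,g,y)}{\nu_a(\theta,g,y)}
\]
are finite. Nature will draw the state and the advice of one rival from \(\nu\), and the other advice from \(q\). The distribution \(Q_a\) describes what happens on an unlucky play. Define
\[
G(s,b)=\sup\min_a\{\Delta_a-sI_a-bD_a\},\qquad
F(n,\alpha,d)=\inf_{s,b>0}\{nG(s,b)^++s\alpha+bd\},
\]
where the supremum is over all designs. A design is *plain* if \(Q_a=\nu_a\) for all \(a\) and \(q(g)=\nu(g)\). Restricting the supremum to plain designs gives \(G(s)\).

**Theorem 3.** *Let \(s,b,\eta>0\), and let the weights be as in Theorem 1. Some forecasting system ensures*
\[
\mathbb P\{R^j>nG(s,b)^++s\ln(1/w^j)+bd+\eta\}\le e^{-d}
\]
*for all \(j\), all \(d>0\), and all strategies of Nature. In particular, \(V(n,N,d)\le F(n,\alpha,d)\).*

The use of exponential moments in exploration by optimization is due to Foster et al. (2022). The next theorem shows that the form given here is the right one.

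**Theorem 4.** *Let \(W_{\min}\) be the least positive value of \(W\). Put \(\ell=\ln(nK|\Theta|/W_{\min})\) and \(\varepsilon=\max\{1/n,\ \ell/\alpha,\ \ell/d\}^{1/2}\). Then*
\[
V(n,N,d)\ge(1-10\varepsilon)F(n,\alpha,d)-4\sqrt n.
\]

We can also say exactly which inequalities of the form (1) are attainable. Recall that \(c\) is part of \(r\).

**Theorem 5.** *Fix a game and \(s,b>0\).*

*(a) There is a constant \(C\) such that \(V(n,N)\le s\alpha+C\) for all \(n,N\) if and only if \(G(s)\le0\).*

*(b) The condition \(G(s,b)\le0\) is equivalent to the following. There is a constant \(C\) such that, for all \(n,N\), some forecasting system ensures \(\mathbb P\{R^j>s\alpha+bd+C\}\le e^{-d}\) for all \(j\), all \(d>0\), and all strategies of Nature.*

For probabilistic forecasting, the condition in (a) says that
\[
\min_a\mathbb E\rho(\theta,a)\le c\,\mathbb E\rho'(\theta,g)+s\,\mathrm I(g;y)
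\]
for every joint distribution of \(\theta\) and \(g\). This is the counterpart, for hidden losses, of the separation curve of Vovk (1998).

*Note 2.* The general lower bounds let Nature react to past actions. We do not determine the value of every game against a Nature who cannot do so. Replacing \(d\) by \(d+\ln N\) in Theorem 3 gives a bound on \(\max_jR^j\), but we do not claim that this bound is sharp. Running time is not studied, and the rivals in the lower bounds need not be efficiently computable.

## 4. Accuracy of Forecasting in Particular Games

All games in this section are ordinary. In the *bandit game*, \(A=\{1,\dots,K\}\), \(\Theta=\{0,1\}^K\), and both the loss and the signal equal the coordinate \(\theta_a\).

**Theorem 6.** *Consider the bandit game with fixed \(K\).*

*(a) Always \(V(n,N)\le\sqrt{(K-1)n\alpha/2}\). The ratio of the two sides tends to 1 if \(N\to\infty\) and \(\alpha=o(n)\). This remains true if Nature must fix all her moves in advance.*

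*(b) If \(\alpha+d=o(n)\) and \(\ln n=o(\min(\alpha,d))\), then*
\[
V(n,N,d)\sim\sqrt{(K-1)n/2}\,\big(\sqrt\alpha+\sqrt d\,\big).
\]

In (a) the number \(N\) may grow arbitrarily slowly. The problem was introduced by Auer et al. (2002). The order of the mean regret is known (Kale, 2014; Chase et al., 2025), and the argument of Russo and Van Roy (2016) gives the upper bound with \(K\) in place of \(K-1\). For bounds with high probability, up to constant factors, see Beygelzimer et al. (2011) and Gerchinovitz and Lattimore (2016). We know of no earlier determination of the constants.

In the next two games the forecaster guesses a bit \(\theta\) and loses 1 for a mistake. In *apple tasting* (Helmbold et al., 2000) he sees \(\theta\) only if he guesses 1. In the *game with paid observations* he sees \(\theta\) only if, together with his guess, he pays a fixed price \(\kappa>0\) (cf. Cesa-Bianchi et al., 2006).

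**Theorem 7.** *Let \(\alpha=o(n)\) and \(\ln n=o(\alpha)\). Then \(V(n,N)\sim\sqrt{2n\alpha}\) for apple tasting, and \(V(n,N)\sim\frac32(\kappa n^2\alpha)^{1/3}\) for paid observations.*

Finally we return to probabilistic forecasting.

**Theorem 8.** *Let \(\Theta=A=\{0,1/m,\dots,1\}\), \(Y=\{0,1\}\), \(W(1\mid\theta,a)=\theta\), and \(\lambda(\theta,a)=(\theta-a)^2\). If \(1/s+1/b\le2\), then \(G(s,b)\le2/m\). If \(1/s+1/b>2\), then \(\liminf_{m\to\infty}G(s,b)>0\).*

For instance, let \(m\ge n\). With probability at least \(1-e^{-d}\), the total squared distance to the true probabilities exceeds that of a given rival by at most \(\alpha+d+3\). By Theorem 5, no pair of coefficients with \(1/s+1/b>2\) is attainable on fine grids.

## 5. Proofs of Theorems 1, 3

For Theorem 1 put \(\psi(x)=x\) and \(G=G(s)\). For Theorem 3 put \(\psi(x)=e^{x/b}\) and \(G=G(s,b)\).

**Lemma 1.** *Let \(\eta>0\), and let \(q\) be a distribution on \(A\) with support \(S\). There are a distribution \(p\) on \(A\) and positive numbers \(\varphi(g,a,y)\) such that \(\sum_gq(g)\varphi(g,a,y)=1\) for all \(a,y\), and*
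\[
\sum_{a,y}p(a)W(y\mid\theta,a)\,\psi\big(r(\theta,g,a)-s\ln\varphi(g,a,y)\big)\le\psi(G+\eta)\tag{2}
\]
*for all \(\theta\in\Theta\) and \(g\in S\).*

*Proof.* Consider pairs \((a,\varphi)\), where \(\varphi(g,y)>0\) and \(\sum_gq(g)\varphi(g,y)=1\) for each \(y\). Associate with such a pair the vector in \(\mathbb R^{\Theta\times S}\) with coordinates \(\sum_yW(y\mid\theta,a)\psi(r-s\ln\varphi)\).

We claim that for each distribution \(\nu\) on \(\Theta\times S\), one of these vectors has \(\nu\)-mean less than \(\psi(G+\eta)\). It suffices to reach \(\psi(G)\) with a nonnegative \(\varphi\), since \(\varphi\) can then be mixed with a small multiple of the constant 1. For signals of \(\nu_a\)-probability zero we take \(\varphi=1\).

If \(\psi(x)=x\), take \(\varphi=\nu_a(g\mid y)/q(g)\). Then \(\mathbb E_{\nu_a}\ln\varphi\ge\mathrm I_{\nu_a}(g;y)\), and the definition of \(G(s)\) supplies a suitable \(a\).

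If \(\psi(x)=e^{x/b}\), put \(m_a(g,y)=\sum_\theta\nu_a(\theta,g,y)e^{r/b}\). For each \(y\), let \(\varphi_a(g,y)\) be proportional to \((m_a(g,y)/q(g))^{b/(s+b)}\). Define
\[
L_a=\mathbb E_{\nu_a}e^{(r-s\ln\varphi_a)/b},\qquad Q_a=\nu_a\,e^{(r-s\ln\varphi_a)/b}/L_a .
\]
Then \(Q_a(g\mid y)=q(g)\varphi_a(g,y)\), so \(b\ln L_a=\Delta_a-sI_a-bD_a\) for the resulting design. Hence \(L_a\le\psi(G)\) for some \(a\). The claim is proved.

By the separation theorem, some finite convex combination of the vectors has all coordinates less than \(\psi(G+\eta)\). The coordinates are convex in \(\varphi\), so the functions \(\varphi\) that occur with the same \(a\) may be replaced by their weighted average. This gives (2). ∎

*Proof of Theorems 1 and 3.* At step \(t\), let \(q(g)\) be the total current weight of the rivals advising \(g\). Apply Lemma 1 with \(\eta/n\) in place of \(\eta\). Draw \(a_t\) from \(p\), and multiply the weight of each rival \(j\) by \(\varphi_t^j=\varphi(g_t^j,a_t,y_t)\).

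The weights always sum to 1, so \(\sum_t\ln\varphi_t^j\le\ln(1/w^j)\). Therefore
\[
R^j-s\ln(1/w^j)-nG^+-\eta\le X,\qquad
X=\sum_t\big(r(\theta_t,g^j_t,a_t)-s\ln\varphi_t^j-G-\eta/n\big).
\]
Given the past and the current advice, \(a_t\) is independent of \(\theta_t\). By (2), \(\mathbb EX\le0\) in the first case and \(\mathbb Ee^{X/b}\le1\) in the second. Markov's inequality completes the proof. ∎

## 6. Hiding a Rival

Vovk's lower bound for deterministic forecasting uses a covering code. Here the advice of the rivals will be a random code, and the states will be correlated with one secret codeword. Until the signals have carried about \(\alpha\) units of information on this codeword, the advice is of almost no use to the forecaster. This resembles the soft covering lemma of Wyner (1975).

There are two difficulties. The forecaster selects the channel after seeing the current letters of all codewords; Lemma 2 deals with this. He also controls the rate at which information is spent; Lemma 3 deals with that.

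A *schedule* assigns to each finite sequence of actions a design with everywhere positive \(q\). At step \(t\) we use the design assigned to \(a_1,\dots,a_{t-1}\). A *history* is a sequence of quadruples \((a_t,\theta_t,g_t,y_t)\). Put
\[
\iota_t=\ln\frac{Q_{a_t}(g_t\mid y_t)}{q(g_t)},\qquad
\delta_t=\ln\frac{Q_{a_t}(\theta_t,g_t,y_t)}{\nu_{a_t}(\theta_t,g_t,y_t)}.
\]
Fix a stopping rule \(\tau\le n\) for histories, and call the histories at which it stops *final*. We compare two plays.

In the *auxiliary play*, an opponent who knows the history chooses \(a_t\), and only then is \((\theta_t,g_t,y_t)\) drawn from \(Q_{a_t}\). The conditional means of \(r(\theta_t,g_t,a_t)\), \(\iota_t\), and \(\delta_t\) are \(\Delta_{a_t}\), \(I_{a_t}\), and \(D_{a_t}\). We denote them by \(\Delta(t)\), \(I(t)\), \(D(t)\), and write \(R\) for the total regret.

In the *real play*, Nature secretly draws \(J\) uniformly from \(\{1,\dots,N\}\). At each step she draws \((\theta_t,g_t^J)\) from \(\nu\), and the other advice independently from \(q\). She stops when the history with \(g_t=g_t^J\) is final. A history that is impossible in the auxiliary play has some \(e^{\delta_t}=0\) and contributes nothing to (3) below.

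**Lemma 2.** *Put \(B=N/(Kn^4)\). Let \(u\) be a function of the final history, with values in \([0,1]\), that vanishes unless \(\iota_1+\dots+\iota_t\le\ln B\) for all \(0\le t\le\tau\). Suppose that \(\mathbb Eu\ge u_0\) in the auxiliary play against every opponent. Then in the real play, against every forecasting system,*
\[
\mathbb E\big[u\,e^{\delta_1+\dots+\delta_\tau}\big]\ge u_0-2/n.\tag{3}
\]

*Proof.* Define \(U\) by backward induction. On final histories \(U=u\), and otherwise
\[
U(h)=\min_a\mathbb E_{Q_a}U(h,(a,\theta,g,y)).
\]
The value of \(U\) at the empty history lies in \([u_0,1]\), and \(U(h)=0\) whenever \(\sum_i\iota_i>\ln B\) on \(h\). Give a history \(h\) the weight
\[
m(h)=\prod_i\frac{Q_{a_i}(\theta_i,g_i\mid y_i)}{q(g_i)}
=e^{\sum_i\iota_i}\prod_iQ_{a_i}(\theta_i\mid g_i,y_i).
\]

Let \(\mathbb P_0\) be the following distribution on views of length \(n\): all advice is drawn independently from \(q\), the forecasting system chooses \(a_t\), and \(y_t\) is drawn from the marginal \(Q_{a_t}(y)\). For a view of length \(t\) put
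\[
\Phi_t^j=\sum_hm(h)U(h),\qquad \Phi_t=\frac1N\sum_j\Phi_t^j .
\]
The first sum is over the histories of the auxiliary play that agree with the actions, the signals, and the advice of rival \(j\), and that either have length \(t\) or are final and shorter. None of these histories is a prefix of another, so \(0\le\Phi_t^j\le B\).

Fix \(j\), a final history \(h\), and a view \(\omega\) of the same length that agrees with \(h\) for rival \(j\). The probability of \((J=j,h,\omega)\) in the real play, multiplied by \(e^{\sum\delta_i}\), equals \(N^{-1}\mathbb P_0(\omega)m(h)\). Hence the left side of (3) is \(\mathbb E_0\Phi_n\).

Now fix a view of length \(t<n\). Let \(X_j(a,g)\in[0,B]\) be the mean of \(\Phi^j_{t+1}\) over \(y_{t+1}\) when \(a_{t+1}=a\) and \(g^j_{t+1}=g\). By the definition of \(U\),
\[
\sum_gq(g)X_j(a,g)\ge\Phi_t^j\quad\text{for every }a.
\]
Thus \(X(a)=N^{-1}\sum_jX_j(a,g^j_{t+1})\) has mean \(\mu_a\ge\Phi_t\). By independence its variance is at most \(B\mu_a/N\). The inequality \((z-\beta)^+\le z^2/(4\beta)\), valid for \(\beta>0\), gives
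\[
\mathbb E_0\big((1-n^{-2})\mu_a-X(a)\big)^+\le\frac{Bn^2}{4N}.
\]
(This is trivial if \(\mu_a=0\).) However the action depends on the advice, the conditional mean of \(\Phi_{t+1}\) is at least
\[
\mathbb E_0\min_aX(a)\ge(1-n^{-2})\Phi_t-\frac{KBn^2}{4N}=(1-n^{-2})\Phi_t-\frac1{4n^2}.
\]
After \(n\) steps we get \(\mathbb E_0\Phi_n\ge u_0-1/n-1/(4n)\). ∎

In the next lemma \(F\) and \(\varepsilon\) are those of Theorem 2 or Theorem 4. In the case of Theorem 2 we put \(\ell=\ln(Kn)\) and \(d=\infty\). Let
\[
S_t=\max\Big\{\frac tn,\ \frac1\alpha\sum_{i\le t}I(i),\ \frac1d\sum_{i\le t}D(i)\Big\}.
\]
This is the largest fraction that Nature has spent of her three budgets \(n,\alpha,d\). She balances them by exponential weights, as a learner does in bandits with knapsacks (Immorlica et al., 2019).

**Lemma 3.** *Let \(\varepsilon\le1/10\) and \(0<F'<F\). There is a schedule with the following properties in the auxiliary play.*

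*(i) Always \(\iota_t,\delta_t\le\ell\) and \(S_t-S_{t-1}\le\varepsilon^2\). In the case of Theorem 2, \(Q_a=\nu_a\) throughout.*

*(ii) The conditional means of \(\iota_t^2\) and \(\delta_t^2\) are at most \(3\ell I(t)\) and \(3\ell D(t)\).*

*(iii) For all sequences of actions and all \(t\le n\), \(\ \sum_{i\le t}\Delta(i)\ge F'(\min(1,S_t)-3\varepsilon)\).*

*Proof.* Put \(x(t)=(1/n,\ I(t)/\alpha,\ D(t)/d)\), with coordinates numbered \(0,1,2\). Let \(\beta=\beta(t)\) be the probability vector with \(\beta_k\) proportional to \(\exp(\varepsilon^{-1}\sum_{i<t}x_k(i))\).

Take \(s=\beta_1F'/\alpha\) and, for Theorem 4, \(b=\beta_2F'/d\). By the definition of \(F\), the corresponding value \(G\) satisfies
\[
nG^+\ge F-(\beta_1+\beta_2)F'>\beta_0F'>0.
\]
So there is a design, plain in the case of Theorem 2, with
\[
\Delta_a\ge F'\big(\beta_0/n+\beta_1I_a/\alpha+\beta_2D_a/d\big)\quad\text{for all }a.
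\]

Mix \(q\) with the uniform distribution, giving the latter weight \(1/n\). For Theorem 4 do the same with \(\nu\). Leave the \(Q_a\) unchanged, and use the resulting design at step \(t\). This ensures (i), and it increases \(I_a\) and \(D_a\) by at most \(2/n\). Consequently
\[
\sum_{i\le t}\Delta(i)\ge F'\Big(\sum_{i\le t}\beta(i)\cdot x(i)-4\varepsilon^2\Big).
\]

The coordinates of \(x(i)\) lie in \([0,\varepsilon^2]\), and \(e^z\le1+(1+\varepsilon)z\) on \([0,\varepsilon]\). Following the sum of the three exponential weights from step to step, we obtain
\[
S_t\le\varepsilon\ln3+(1+\varepsilon)\sum_{i\le t}\beta(i)\cdot x(i).
\]
The last sum is therefore at least \(\min(1,S_t)-2.1\varepsilon\), and (iii) follows.

For (ii), note that \(z^2\le(2+\ell)(e^{-z}-1+z)\) for \(z\le\ell\), that \(\ell>1\), and that \(e^{-\iota_t}\) and \(e^{-\delta_t}\) have conditional means at most 1. ∎

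## 7. Proofs of Theorems 2, 4, 5

Nature can end the play at once, so \(V\ge0\). In Theorems 2 and 4 we may therefore assume \(F>0\) and \(\varepsilon\le1/10\), use the schedule of Lemma 3, and finally let \(F'\to F\). A lower bound for the random rival \(J\) implies the same bound for some fixed value of \(J\). Put
\[
M_t=\sum_{i\le t}(\iota_i-I(i)),\qquad M'_t=\sum_{i\le t}(\delta_i-D(i)).
\]
These are martingales in the auxiliary play.

*Proof of Theorem 2.* Let \(\tau\) be the first \(t\) at which \(S_t\ge1\) or \(\sum_{i\le t}\iota_i\ge\alpha-5\ell\). Then \(\tau\le n\), and the sums of the \(\iota_i\) never exceed \(\alpha-4\ell\le\ln B\). By (i) and (ii),
\[
\mathbb EM_\tau^2\le3\ell\alpha(1+\varepsilon^2)\le4\varepsilon^2\alpha^2.
\]
Whichever condition stops the play, \(\min(1,S_\tau)\ge1-5\varepsilon^2-|M_\tau|/\alpha\). So (iii) gives, against every opponent,
\[
\mathbb ER=\mathbb E\sum_{t\le\tau}\Delta(t)\ge F'(1-5\varepsilon^2-2\varepsilon-3\varepsilon)\ge F'(1-10\varepsilon).
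\]
Apply Lemma 2 to \(u=(R+n)/(2n)\). All \(\delta_t\) vanish, so in the real play \(\mathbb ER^J\ge F'(1-10\varepsilon)-4\). ∎

*Proof of Theorem 4.* Let \(\tau\) be the first \(t\) with \(S_t\ge1-7\varepsilon\). Then \(S_\tau\le1-7\varepsilon+\varepsilon^2\le1\). By (ii), \(\mathbb EM_\tau^2\le3\varepsilon^2\alpha^2\) and \(\mathbb E(M'_\tau)^2\le3\varepsilon^2d^2\). Let \(u\) be the indicator of the event
\[
\max_{t\le\tau}M_t\le6\varepsilon\alpha,\qquad M'_\tau\le6\varepsilon d,\qquad R\ge\sum_{t\le\tau}\Delta(t)-4\sqrt n .
\]
By Kolmogorov's inequality, its probability in the auxiliary play is at least \(1-\frac1{12}-\frac1{12}-\frac1{16}>\frac34\).

Since \(\varepsilon-\varepsilon^2\ge9\varepsilon^2\), on this event we have
\[
\max_{t\le\tau}\sum_{i\le t}\iota_i\le\alpha-9\ell\le\ln B,\qquad
\sum_{t\le\tau}\delta_t\le d-9\ell,\qquad
R\ge F'(1-10\varepsilon)-4\sqrt n .
\]
By Lemma 2, its probability in the real play is at least \((\frac34-\frac2n)e^{9\ell-d}\). This exceeds \(e^{-d}\), because \(n\ge100\) and \(\ell>1\). ∎

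*Proof of Theorem 5.* Sufficiency follows from Theorems 1 and 3. We prove necessity.

(a) Let \(G(s)>0\). Then \(G(s')>0\) for some \(s'>s\). Take \(n=\lceil s'\alpha/G(s')\rceil\). As \(G\) is nonincreasing, \(F(n,\alpha)\ge s'\alpha\). Theorem 2 gives \(V(n,N)\ge(s'-o(1))\alpha\) as \(N\to\infty\).

(b) Let \(G(s,b)>0\). Fix a design with \(\Delta_a-sI_a-bD_a\ge\eta>0\) for all \(a\). After a small perturbation we may assume that \(q\) is positive. Use this design at every step, let \(N\to\infty\), and take \(n=\lceil2s\alpha/\eta\rceil\). Stop when \(\sum I(t)\ge\alpha-\alpha^{2/3}\), or at step \(n\).

In the auxiliary play, with probability \(1-o(1)\) uniformly in the opponent, the partial sums of the regrets, the \(\iota_t\), and the \(\delta_t\) stay within \(\alpha^{3/5}\) of the sums of their conditional means. On this event the sums of the \(\iota_t\) stay below \(\ln B\), and
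\[
R-b\sum\delta_t\ge s\sum I(t)+\eta\tau-o(\alpha)\ge(s+\eta')\alpha
\]
for a constant \(\eta'>0\). Indeed, either \(\tau=n\), or \(\sum I(t)\sim\alpha\) and \(\tau\) is at least a fixed multiple of \(\alpha\). Lemma 2 now gives
\[
\mathbb E\,e^{(R^J-s\alpha)/b}\ge(1-o(1))e^{\eta'\alpha/b}.
\]
But \(R^j\le n\), so integrating the tail bound in (b), with \(C\ge0\), would bound the left side by \(e^{C/b}(1+n/b)=O(\alpha)\). This is a contradiction. ∎

## 8. Proofs of Theorems 6, 7, 8

**Lemma 4.** *In the bandit game,*
\[
G(s)\le\frac{K-1}{8s},\qquad G(s,b)\le\frac{K-1+(s+b)^{-1/2}}8\Big(\frac1s+\frac1b\Big).
\]

*Proof.* Take a design, and let \(p\) be a stationary distribution of the stochastic matrix \((Q_a(g))\). Draw \(a\) from \(p\) and then \((\theta,g,y)\) from \(Q_a\). Then \(g\) also has distribution \(p\). It suffices to bound \(\bar\Delta-s\bar I-b\bar D\), where bars denote averages over \(p\). Mutual information is the least Kullback–Leibler distance from a product distribution, so
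\[
\bar I\ge\mathrm I(g;(a,\theta_a)),\qquad \bar D\ge\mathrm I(a;(g,\theta_g)).
\]

Fix \(k\) with \(0<p_k<1\). Put \(x=\theta_k-\frac12\) and \(z=\mathbb P(g=k\mid a=k)=\mathbb P(a=k\mid g=k)\). Consider \(\zeta=\mathbb P(g=k\mid a=k,x)\) under the condition \(a=k\), and \(\zeta'=\mathbb P(a=k\mid g=k,x)\) under the condition \(g=k\). Expectations involving \(\zeta\) or \(\zeta'\) are taken under these conditions; both variables have mean \(z\). Put
\[
I^k=p_k\mathbb E\,\mathrm{kl}(\zeta,p_k),\qquad D^k=p_k\mathbb E\,\mathrm{kl}(\zeta',p_k).
\]
Then \(\bar I\ge\sum_kI^k\) and \(\bar D\ge\sum_kD^k\). Also \(\bar\Delta=\sum_k\Delta^k\), where, for any \(\gamma>0\),
\[
\Delta^k=\mathbb E\big[x(\mathbf 1_{a=k}-\mathbf 1_{g=k})\big]
=\frac{p_k}\gamma\big(\mathbb E[x(\gamma-\zeta)]-\mathbb E[x(\gamma-\zeta')]\big).
\]
Indices with \(p_k\in\{0,1\}\) or \(z=1\) contribute nothing to \(\bar\Delta\), and we omit them.

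Take \(\gamma=\max(p_k,z)\), so that \(\mathbb E\,\mathrm{kl}(\zeta,\gamma)\le I^k/p_k\). Let \(v(t)=t(1-t)\). Taylor's formula with integral remainder and the convexity of \(1/v\) give
\[
\mathrm{kl}(\zeta,\gamma)\ge\frac{(\zeta-\gamma)^2}{2v((2\gamma+\zeta)/3)}.
\]
By the Cauchy–Schwarz inequality and the concavity of \(v\),
\[
(\mathbb E|\zeta-\gamma|)^2\le2v((2\gamma+z)/3)\,I^k/p_k.
\]
The same holds for \(\zeta'\) and \(D^k\). With \(C_k=p_kv((2\gamma+z)/3)/\gamma^2\) we obtain \(\Delta^k\le\sqrt{C_kI^k/2}+\sqrt{C_kD^k/2}\), whence
\[
\Delta^k-sI^k-bD^k\le\frac{C_k}8\Big(\frac1s+\frac1b\Big).
\]

If \(z\ge p_k\), then \(C_k=p_k(1-z)/z\le1-p_k\). If \(z<p_k\), the concavity of \(v\) gives
\[
C_k\le1-p_k+\frac{(2p_k-1)(p_k-z)}{3p_k}.
\]
So \(C_k\le1-p_k\), except possibly for one index with \(p_k>\frac12\) and \(z<p_k\). For that index, Pinsker's inequality gives \(I^k,D^k\ge(p_k-z)^2\). If \(p_k-z>(s+b)^{-1/2}\), then \(\bar\Delta-s\bar I-b\bar D\le0\). In all other cases \(\sum_kC_k\le K-1+(s+b)^{-1/2}\). This proves the second bound.

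For a plain design, \(z=p_k\) and \(D^k=0\), which gives the first. ∎

*Proof of Theorem 6.* The upper bounds follow from Lemma 4 and Theorems 1 and 3, with \(s=\sqrt{(K-1)n/(8\alpha)}\) and \(b=\sqrt{(K-1)n/(8d)}\).

For the lower bounds, let \(q\) be uniform. Under \(\nu\) and under every \(Q_a\), let \(g\) be uniform and let the coordinates of \(\theta\) be independent given \(g\), all except \(\theta_g\) having mean \(\frac12\). Under \(Q_a\), let \(\theta_g\) have mean \(\frac12-\sigma\) if \(g=a\), and \(\frac12-\sigma-\sigma'\) otherwise. Under \(\nu\), let it have mean \(\frac12-\sigma-(1-1/K)\sigma'\). The following quantities do not depend on \(a\), and as \(\sigma,\sigma'\to0\),
\[
\Delta_a=\frac{K-1}K(\sigma+\sigma'),\qquad I_a\sim\frac{2(K-1)}{K^2}\sigma^2,\qquad D_a\sim\frac{2(K-1)}{K^2}\sigma'^2 .
\]
Choose \(\sigma,\sigma'\) so that \(I_a=\alpha/n\) and \(D_a=d/n\). Then \(F(n,\alpha,d)\ge n\Delta_a\), and Theorem 4 gives (b). With \(\sigma'=0\) the design is plain, and we get \(F(n,\alpha)\sim\sqrt{(K-1)n\alpha/2}\).

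To cover slowly growing \(N\) in (a), we argue directly. Fix \(0<\eta<1\), take \(\sigma'=0\) and \(I_a=(1-\eta)\alpha/n\), and use this design in the real play for all \(n\) steps. Nature then ignores the forecaster and can draw all her moves in advance.

Let \(Z_t^j=\exp\sum_{i\le t}\iota_i\), computed with the advice of rival \(j\), and let \(\bar Z_t\) be its average over \(j\). Then \(\bar Z_t\) is the density of the view with respect to \(\mathbb P_0\), and the posterior probability of \(J=j\) is \(w_t^j=Z_t^j/(N\bar Z_t)\). Since \(1/\bar Z_t\) is a positive martingale with mean 1,
\[
\mathbb P\{\min_t\bar Z_t<N^{-\eta/4}\}\le N^{-\eta/4}.\tag{4}
\]

Let \(\tau\) be the first \(t\) with \(w_t^J>N^{-\eta/4}\), or \(n\) if there is none. Let \(1/K+\chi_t^j\) be the probability that \(a_t=g_t^j\), given the view of the first \(t-1\) steps. Conditioning also on \(J\) does not change this probability. For each \(k\), the variables \(\mathbf 1\{g_t^j=k\}-1/K\), \(j\le N\), are orthogonal, so Bessel's inequality gives \(\sum_j(\chi_t^j)^2\le K\). Hence
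\[
\mathbb E\big[|\chi_t^J|;\,t\le\tau\big]\le\mathbb E\sum_{j:\,w_{t-1}^j\le N^{-\eta/4}}w_{t-1}^j|\chi_t^j|\le(KN^{-\eta/4})^{1/2}=o(1).\tag{5}
\]

The increments of \(\ln Z_t^J\) are \(O(\sigma)\), their conditional means are \(I_a+O(\sigma^2|\chi_t^J|)\), and \(n\sigma^2=O(\alpha)\). By (5) and the inequalities of Markov and Kolmogorov, with probability \(1-o(1)\) we have \(\ln Z_t^J\le(1-\eta/2)\alpha\) for all \(t\le\tau\). Together with (4), this shows that \(\tau=n\) with probability \(1-o(1)\). Using (5) again,
\[
\mathbb ER^J=\sigma\sum_t\mathbb P\{a_t\ne g_t^J\}\ge n\sigma\big(1-1/K-o(1)\big)\sim\sqrt{(1-\eta)(K-1)n\alpha/2}.
\]
It remains to let \(\eta\to0\). ∎

*Proof of Theorem 7.* Let the advice be a guess \(g\in\{0,1\}\). Put \(p=\mathbb P(g=1)\), \(x=2\mathbb E(\theta\mid g=1)-1\), and \(x'=1-2\mathbb E(\theta\mid g=0)\). The mean regrets of the two guesses are \(\Delta_0=px\) and \(\Delta_1=(1-p)x'\). By Pinsker's inequality, \(I=\mathrm I(g;\theta)\) satisfies
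\[
I\ge\tfrac12p(1-p)(x+x')^2\ge2\Delta_0\Delta_1,
\]
and \(I\sim2\Delta_0\Delta_1\) when \(x=x'\to0\).

In apple tasting, \(G(s)=\sup\min(\Delta_0,\ \Delta_1-sI)\). If both entries are positive, then \(\Delta_0<1/(2s)\). Conversely, for fixed \(0<\eta<1\) take \(x=x'=s^{-1/2}\) and \(p=(1-\eta)/(2\sqrt s)\). The first entry is \((1-\eta)/(2s)\), and the second is asymptotic to \(\eta s^{-1/2}\). So \(G(s)\sim1/(2s)\) as \(s\to\infty\).

With paid observations we may assume that no advice includes payment, since removing payment increases the regret and does not increase the information. Then
\[
G(s)=\sup\min(\Delta,\ \Delta+\kappa-sI),\qquad \Delta=\min(\Delta_0,\Delta_1).
\]
If both entries are positive, then \(2s\Delta^2<\Delta+\kappa\). Conversely, take \(p=\frac12\) and choose \(x=x'\) so that \(I=\kappa/s\). This gives \(G(s)\sim\sqrt{\kappa/(2s)}\).

In both games \(G\) is positive and nonincreasing. Since \(\alpha=o(n)\), only large \(s\) matter in the definition of \(F\). Minimizing over \(s\) and applying Theorems 1 and 2 completes the proof. ∎

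*Proof of Theorem 8.* Let \(1/s+1/b\le2\), take a design, and put \(v=g-a\). Then
\[
r=2v(\theta-a)-v^2\le X+X',\qquad X=2v(\theta-y)-\frac{v^2}{2b},\quad X'=2v(y-a)-\frac{v^2}{2s}.
\]
Hoeffding's lemma gives \(\mathbb E_{\nu_a}e^{X/b}\le1\). By the variational formula for the Kullback–Leibler distance, \(\mathbb E_{Q_a}X\le bD_a\) for every \(a\).

We choose \(a\) as in defensive forecasting (Vovk, 2007). For real \(a\in[0,1]\) put \(f(a,y)=\sum_gq(g)e^{X'/s}\). By Hoeffding's lemma, \(af(a,1)+(1-a)f(a,0)\le1\). The closed sets \(\{f(\cdot,0)\le1\}\) and \(\{f(\cdot,1)\le1\}\) cover \([0,1]\) and contain 0 and 1, respectively. So they have a common point.

Let \(a\) be the grid point nearest to it. Since \(|\partial X'/\partial a|\le4\), we have \(s\ln f(a,y)\le2/m\) for both \(y\). The variational formula, applied given \(y\), yields \(\mathbb E_{Q_a}X'\le sI_a+2/m\). Hence \(G(s,b)\le2/m\).

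Now let \(1/s+1/b>2\). Let \(q\) be uniform on two grid points \(\frac12\pm\sigma\), and let \(g=\theta\) have distribution \(q\) under both \(\nu\) and \(Q_a\). Under \(Q_a\), give \(y\) the conditional mean \(\frac12\pm\sigma b/(s+b)\). Then \(\Delta_a\ge\sigma^2\) for all \(a\), while
\[
sI_a+bD_a\sim\frac{2\sigma^2}{1/s+1/b}\qquad(\sigma\to0).
\]
Keeping \(\sigma\) near a sufficiently small positive constant, we see that \(G(s,b)\) is positive and bounded away from zero as \(m\to\infty\). ∎

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002), The nonstochastic multiarmed bandit problem, *SIAM J. Comput.* **32**.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. (2014), Partial monitoring: Classification, regret bounds, and algorithms, *Math. Oper. Res.* **39**.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R. E. (2011), Contextual bandit algorithms with supervised learning guarantees, *Proc. AISTATS*.

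Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015), Bandit convex optimization: \(\sqrt T\) regret in one dimension, *Proc. COLT*.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E., and Warmuth, M. K. (1997), How to use expert advice, *J. ACM* **44**.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. (2006), Regret minimization under partial monitoring, *Math. Oper. Res.* **31**.

Chase, Z., Ito, S., and Mehalel, I. (2025), A tight lower bound for non-stochastic multi-armed bandits with expert advice, preprint.

Foster, D. J., Rakhlin, A., Sekhari, A., and Sridharan, K. (2022), On the complexity of adversarial decision making, *Proc. NeurIPS*.

Gerchinovitz, S., and Lattimore, T. (2016), Refined lower bounds for adversarial bandits, *Proc. NIPS*.

Helmbold, D. P., Littlestone, N., and Long, P. M. (2000), Apple tasting, *Inform. and Comput.* **161**.

Immorlica, N., Sankararaman, K. A., Schapire, R., and Slivkins, A. (2019), Adversarial bandits with knapsacks, *Proc. FOCS*.

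Kale, S. (2014), Multiarmed bandits with limited expert advice, *Proc. COLT*.

Lattimore, T. (2022), Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret, *Proc. COLT*.

Lattimore, T., and György, A. (2021), Mirror descent and the information ratio, *Proc. COLT*.

Lattimore, T., and Szepesvári, C. (2019), An information-theoretic approach to minimax regret in partial monitoring, *Proc. COLT*.

Lattimore, T., and Szepesvári, C. (2020), Exploration by optimisation in partial monitoring, *Proc. COLT*.

Russo, D., and Van Roy, B. (2016), An information-theoretic analysis of Thompson sampling, *J. Mach. Learn. Res.* **17**.

Vovk, V. G. (1992), Universal forecasting algorithms, *Inform. and Comput.* **96**.

Vovk, V. (1998), A game of prediction with expert advice, *J. Comput. System Sci.* **56**.

Vovk, V. (2007), Defensive forecasting for optimal prediction with expert advice, arXiv:0708.1503.

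Weissman, T., and Merhav, N. (2003), On competitive prediction and its relation to rate-distortion theory, *IEEE Trans. Inform. Theory* **49**.

Wyner, A. D. (1975), The common information of two dependent random variables, *IEEE Trans. Inform. Theory* **21**.

Xu, Y., and Zeevi, A. (2023), Bayesian design principles for frequentist sequential learning, *Proc. ICML*.
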